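# How Much Must Noise Injection Know? A Sharp Threshold for Collecting Imitation Data for an Unknown Tabular Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise injection aims to correct covariate shift while keeping data collection nearly independent of the model being trained. We determine how far this is possible for tabular tasks with a deterministic supervisor, horizon $T$, $K$ actions and $S$ time-indexed states. The model fits the labels and follows a default table, unknown to the collector, everywhere else. With $n$ episodes, clean demonstrations give loss $O(ST/n)$. A collector that is sent the table, which takes $S\log_2K$ bits, achieves $S/n$.

We prove that this message is essentially incompressible. Suppose an all-knowing advisor sends at most $(1-\delta)S\log_2K$ bits in total between episodes. For large $T$ and $n\ge S\ge 8T/\delta$, every adaptive collector then has worst-case loss $\Omega_\delta(ST/(n\log^2T))$. Without advice the logarithms disappear. Conversely, $O(S\log K\log(nT))$ bits about the dynamics and supervisor suffice for data on which every consistent policy has loss $O(S\log(nT)/n)$. Finally, one dataset can serve each of $m$ known models with expected loss $O((S+mT)/n)$, which is optimal over a range of $m$ that we specify.

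## 1. Introduction

An agent trained by Imitation Learning (IL) is tested on the states to which its own mistakes lead. Clean demonstrations rarely contain these states, and the resulting covariate shift can multiply the loss by the horizon (Ross & Bagnell, 2010). DAgger removes this factor by executing the agent during data collection (Ross et al., 2011). Its data are therefore tailored to one model.

Laskey et al. (2017a) argue for keeping collection apart from the model, so that it can run in parallel and the model can be replaced later. Their algorithm, Dart, perturbs the supervisor with $\epsilon$-greedy noise. The model influences collection only through the scalar $\epsilon$, which is updated between batches. Later methods pass more information, such as a covariance matrix (Laskey et al., 2017b) or a covariance for each time step (Wang & Kantor, 2026).

We ask how much information any scheme of this kind needs. Our collector may execute arbitrary actions and adapt to everything it sees. Between episodes it may be tuned by an advisor who knows the model, the dynamics and the supervisor. We limit only the number of bits that the advisor sends.

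For tabular models the answer is a threshold with an exact leading constant. Sending the whole model gives DAgger's rate. Sending 99% as many bits, chosen in any way, improves on the worst case of clean demonstrations by at most a factor $O(\log^2T)$. Precise conditions appear in Theorem 4.2.

We then give two positive results on reusing data. First, every task has a state-dependent noise distribution whose data suit all consistent policies at once. It can be described with a number of bits within a logarithmic factor of the threshold. Second, a known list of candidate models can share one dataset at a cost that is additive in the length of the list.

## 2. Problem Statement

**Modeling Choices and Assumptions.** There are $S$ states and $K\ge2$ actions. The states are divided into $T$ layers, possibly of unequal sizes, and an episode visits one state in each layer. Unreachable states are allowed. An environment consists of an initial distribution and Markov transitions between consecutive layers. The supervisor $\pi^*$ is a deterministic map from states to actions.

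We write $d^\pi(s)$ for the probability that policy $\pi$ visits $s$. The loss is the objective of Laskey et al. (2017a),

$$J(\pi)=E_\pi\sum_{t=1}^T\mathbf 1\{a_t\ne\pi^*(s_t)\}.$$

**Datasets and Models.** Every state visited during collection is labeled with the supervisor's action. A dataset $D$ is any subset of the visited states, together with their labels. A policy is *consistent* with $D$ if it agrees with $\pi^*$ on $D$.

A *model* maps each dataset to a consistent policy. The *table model* with default table $f$ plays $\pi^*(s)$ for $s\in D$ and $f(s)$ otherwise. It is empirical risk minimization over all tabular policies, with ties broken by $f$.

**Collectors and Advice.** A possibly randomized collector runs episodes of two kinds, in any order, and then outputs a dataset.

- In each of $n$ *noise episodes*, it sees the current state and its label and executes any action it likes.
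- In each of $n'$ *on-policy episodes*, it watches a roll-out of the model trained on a dataset of its choice.

The case $n'=0$ is purely off-policy.

Before each episode, an *advisor* may send a message. The advisor may be randomized, and knows the environment, the supervisor, the model and the past. We say that $b$ bits are used if the whole sequence of messages lies in a fixed set of size at most $2^b$. The collector learns about the model only through these messages and the episodes.

**Objective.** We study the minimax loss

$$R(b)=\inf_{\text{collector, advisor}}\ \sup_{\text{environment},\,\pi^*,\,f}\ E\,J(\hat\pi),$$

where the advisor uses $b$ bits and $\hat\pi$ is the table model trained on the output dataset.

## 3. Off- and On-Policy Data Collection

### 3.1. Two Benchmarks

The following facts are standard (Ross et al., 2011; Rajaraman et al., 2020; 2021).

**Proposition 3.1**

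*(a) After $n$ clean episodes, $E\sup_\pi J(\pi)\le ST/n$, where $\pi$ ranges over the policies consistent with all the labels.*

*(b) For any model, $n'$ on-policy episodes yield a dataset on which it has expected loss at most $S/n'$.*

*(c) If $n\ge S\ge2T$, then $R(b)\ge S/(8(n+n'))$ for every $b$.*

[Proof in Sec. 7.1]

Taking the better of (a) and (b) gives

$$R(0)\le\frac{2ST}{n+Tn'}.\tag{1}$$

A collector that is sent $f$ can roll out the model itself in every episode. Hence

$$R(b)\le\frac{S}{n+n'}\qquad\text{for } b\ge S\log_2K.\tag{2}$$

### 3.2. Earlier Work

The closest result is that of Rajaraman et al. (2021). They prove a gap of order $T$ between non-interactive and interactive learners in recoverable tabular tasks. Later work studies the value of interaction with function approximation (Foster et al., 2024; Li & Zhang, 2025), with value-based learners (Viano et al., 2026) and with noisy supervisors (Sriraman et al., 2026). In these works one party both collects and trains, and the weaker learner is denied interaction. Our collector has full interaction but limited information.

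Zhang et al. (2025) show that noise injection helps in continuous control under smoothness and stability assumptions, which we do not make.

The transfer of actively collected data between models has been studied empirically in supervised learning (Lowell et al., 2019). Dasgupta et al. (2019) show that teaching an unknown classifier requires feedback from it. These works involve no dynamics and do not count the bits of feedback.

## 4. The Limits of Tuned Noise

### 4.1. Collection Without Advice

We first show that Eq. 1 is tight.

**Theorem 4.1** *There are absolute constants $c,T_0>0$ such that, for all $K\ge2$, $T\ge T_0$, $n\ge S\ge4T$ and $n'\ge0$,*

$$R(0)\ge\frac{c\,ST}{n+Tn'}.$$

[Proof in Sec. 7.3]

In the worst case, then, an adaptively controlled noise episode is worth no more than a clean demonstration, up to a constant. It takes about $T$ of them to match one on-policy episode. The bound also covers data gathered by running DAgger on a different model, since those are noise episodes for the new one.

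### 4.2. The Threshold

Our main result is that advice changes little until it is nearly as long as the model itself.

**Theorem 4.2** *For every $\delta\in(0,1)$ there are $c_\delta,T_\delta>0$ with the following property. For all $K\ge2$, $T\ge T_\delta$, $n\ge S\ge8T/\delta$, $n'\ge0$ and $b\le(1-\delta)S\log_2K$,*

$$R(b)\ge\frac{c_\delta\,ST}{n\ln^2T+Tn'}.$$

[Proof in Sec. 7.5]

Take $n'=0$ and compare with Eq. 2. As $b$ grows from $0$ to $(1-\delta)S\log_2K$, the minimax loss falls by at most a factor $O_\delta(\log^2T)$. Over the remaining $\delta S\log_2K$ bits it falls by a factor $\Omega_\delta(T/\log^2T)$.

In the hard environment, a rare initial event leads to $\ell=O_\delta(\log T)$ wide layers, which we call gates. Each gate state has one action, its key, that leads onward. The model happens to play the keys. Behind the gates lie long corridors in which it errs at every step. To label a corridor, the collector must guess $\ell$ keys at random positions that the advisor cannot foresee.

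The next lemma bounds the chance of doing so. Let $k$ be a uniformly random $\ell\times w$ array of actions. A *route* selects one position in each of the $\ell$ rows. A *rule* $G$ maps routes to sequences of $\ell$ actions. Let $Z_G(k)$ be the fraction of routes on which $G$ returns all $\ell$ selected keys.

**Lemma 4.3** *Let $0<\gamma<1/4$ and $\gamma w\ge1$. For any fixed family $\mathcal G$ of at most $K^{(1-4\gamma)w\ell}$ rules,*

$$E\max_{G\in\mathcal G}Z_G(k)\le e^{-\gamma^2\ell/2}.$$

[Proof in Sec. 7.4]

This is a subkey prediction bound, of a kind known in cryptography (Nisan & Zuckerman, 1996; Bellare et al., 2016). We prove the form we need with the moment method used against algorithms with advice (e.g., Chung et al., 2020). The use of rarely visited states follows Rajaraman et al. (2020).

### 4.3. Consequences for Dart

In each of $N$ iterations, Dart collects $M$ noisy demonstrations and sets $\epsilon$ from the number of errors in $C$ evaluation roll-outs. Suppose that it trains a table model, that $T$ is large, and that $NM\ge S\ge16T$.

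As stated by Laskey et al. (2017a), Dart does not train on the evaluation roll-outs. An advisor can therefore run them privately and send $\epsilon$, using $N\log_2(CT+1)$ bits in total. If this is at most $\frac12S\log_2K$, Theorem 4.2 gives worst-case loss

$$\Omega\!\left(\frac{ST}{NM\log^2T}\right).$$

The same bound holds for any other noise family and tuning rule that fit in this many bits, including grid search by an oracle.

If the evaluation roll-outs are added to the training set, Theorem 4.1 applies with $n=NM$ and $n'=NC$. The worst-case loss is then $\Omega(ST/(NM+TNC))$. This is already achieved by either $NM$ clean demonstrations or $NC$ sequential DAgger episodes.

These are worst-case statements, and they do not conflict with Dart's gains on particular tasks.

## 5. Reusable Data

### 5.1. State-Dependent Noise

Eq. 2 serves a single model. With a logarithmic factor more advice, one can serve all models at once, including those chosen after the data are seen.

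**Theorem 5.1** *Let $\Lambda=\ln(nT)$. For every environment and supervisor there is a noisy supervisor*

$$q(a|s)=(1-\epsilon_s)\mathbf 1\{a=\pi^*(s)\}+\epsilon_s\,r_s(a),$$

*with $\epsilon_s\in[0,1]$ and action distributions $r_s$, such that $n$ independent episodes of $q$ give*

$$E\sup_{\pi\ \mathrm{consistent}}J(\pi)\le\frac{(\Lambda+2)S}{n}.$$

*Moreover, one initial message of $O(S\log K\log(nT))$ bits lets a collector achieve the same guarantee with $\Lambda+4$ in place of $\Lambda+2$.*

[Proof in Sec. 7.6]

This is an existence result, since $q$ is computed from the dynamics and the supervisor. It is a greedy policy cover in the spirit of Hazan et al. (2019) and Amortila et al. (2024). Our addition is to return a state to the supervisor as soon as it is well covered. Each state then receives noise only $O(\Lambda)$ times, so the message length grows with $\log K$ rather than $K$.

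### 5.2. Hedging Over a List of Models

Now suppose there is no advisor and $n'=0$, but the collector knows $m$ candidate models and can run them. Splitting the episodes evenly guarantees each model a loss of order $mS/n$. Algorithm 1 makes the dependence on $m$ additive by favoring the models that currently err most.

It uses the square-root potential of Audibert & Bubeck (2009), whose Bregman divergence is

$$\Delta(x,y)=\sum_i\frac{(\sqrt{x_i}-\sqrt{y_i})^2}{\sqrt{y_i}}.$$

Bandit algorithms give a similar additive cost in multi-distribution learning (Haghtalab et al., 2022).

**Algorithm 1: Shared DAgger**

Let $x$ be uniform on $\{1,\dots,m\}$, let $\eta=1/(2\sqrt m)$, and let $D_1=\emptyset$. For $t=1,\dots,n$:

1. Draw $I$ from the distribution $y_i=(x_i+1/m)/2$.
2. Roll out model $I$ trained on $D_t$. Add the visited states to form $D_{t+1}$, and let $g_t$ be the number of wrong actions divided by $T$.
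3. Set $\hat g_{t,i}=g_t\mathbf 1\{i=I\}/y_i$ and $\tilde x_i=(x_i^{-1/2}-\eta\hat g_{t,i})^{-2}$.
4. Replace $x$ by the minimizer of $\Delta(\cdot,\tilde x)$ over the simplex.

Return $D_\tau$, where $\tau$ is uniform on $\{1,\dots,n\}$.

**Theorem 5.2** *For any $m$ models, each has expected loss at most $4(S+mT)/n$ on the output of Algorithm 1.*

*Conversely, let $m\ge2$ and $h=\lceil\log_Km\rceil$. Suppose that $h\le T/2$ and $mh^2+2T\le S\le n$. Then there is a list of $m$ table models such that, for every collector, some listed model has expected loss at least $(S+mT)/(30n)$ on some task.*

[Proof in Sec. 7.7]

Thus $S/T$ models can share a dataset at a constant-factor cost in the worst-case rate.

## 6. Conclusion & Future Work

For table models, tuning noise between episodes cannot remove the horizon factor, beyond logarithms, until the tuning carries almost as many bits as the model. Reusable data can still be collected, given detailed knowledge of the task or a short list of models.

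Two logarithmic gaps remain. We do not know whether the factor $\log^2T$ in Theorem 4.2 can be removed. We also do not know whether $(1+o(1))S\log_2K$ bits suffice to serve all consistent policies at once. Finally, our hard instances match the dynamics to the model's errors, and it would be useful to find natural conditions on a task that rule this out.

## 7. Appendix

### 7.1. Proof of Proposition 3.1

(a) Let $U$ be the set of unlabeled states. A consistent policy can be coupled with the supervisor until the first visit to $U$. Hence $J(\pi)\le T\sum_{s\in U}d^{\pi^*}(s)$. A state with visit probability $d$ contributes $d(1-d)^n\le1/n$ to the expectation of this sum.

(b) In each episode, roll out the model trained on all earlier data. A wrong action occurs only at an unlabeled state, which then becomes labeled. There are thus at most $S$ wrong actions in total. Return the dataset held at the start of a uniformly random episode.

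(c) Put a sink in each layer and $S-T$ further states in the first layer. Give each further state initial probability $1/(2(n+n'))$, and put the remaining mass on the first sink. All actions lead to the next sink. Let $f$ be wrong on the further states. Each of them stays unvisited with probability at least $1/2$, so $EJ\ge(S-T)/(4(n+n'))$. ∎

### 7.2. Gate Environments

Fix any supervisor, a probability $p$, an integer $Q\ge1$, and widths $w_1,\dots,w_\ell$ with $\ell\le T/2$. The environment has three parts.

- Each layer has a *sink*, from which every action leads to the next sink.
- Each layer $j\le\ell$ has a *gate* of $w_j$ states. Each gate state $s$ has a key $k(s)$, drawn independently and uniformly from the actions.
- There are $Q$ disjoint *corridors*. Each is a path through layers $\ell+1,\dots,T$ that is followed whatever actions are taken.

With probability $p$, an episode starts at a uniform state of gate 1, and we call it an *entrant*. Otherwise it starts at the sink. At a gate state, the key leads to a uniform state of the next gate. At the last gate, it leads to the start of a uniform corridor. Every other action leads to the sink.

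The table $f$ equals $k$ on the gates and $\pi^*$ on the sinks. It is a fixed wrong action at each corridor state. It suffices to bound the loss on average over $k$.

Suppose $a_j$ states of gate $j$ have been visited and $Y$ corridors have been entered. Define

$$\Phi=\sum_{j=1}^\ell\frac{a_j}{w_j}+\frac YQ.$$

At test time, draw an entrant's gate states and corridor in advance. By a union bound, all of them are unvisited with probability at least $1-\Phi$. In that case the trained model passes every gate and makes $T-\ell$ errors. So for any output dataset,

$$J(\hat\pi)\ge\frac{pT}{2}\max\{1-\Phi,0\}.\tag{3}$$

### 7.3. Proof of Theorem 4.1

Set

$$\ell=\lceil3\ln T\rceil,\qquad w_j=\Big\lceil\frac S{8j^2}\Big\rceil,\qquad Q=\Big\lfloor\frac S{4T}\Big\rfloor\ge\frac S{8T},\qquad p=\frac{S}{2048(n+Tn')}.$$

Choose $T_0$ so that $\ell^3\le T$ and $\ell\le T/2$. The sinks use at most $S/4$ states, and so do the corridors. The gates use at most $S/4+\ell\le S/2$.

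Consider a noise episode that begins with $\Phi\le1/4$. Given that it reaches gate $j$, its state there was visited earlier with probability at most $1/4$. If the state is new, its key is uniform given everything the collector has seen, because there is no advice. The episode therefore passes the gate with conditional probability at most $\frac14+\frac34\cdot\frac12=\frac58$.

We have $\sum_{j\ge1}j^2(5/8)^{j-1}=832/27<31$ and $(5/8)^\ell\le1/T$. The expected increase of $\Phi$ in this episode is thus at most

$$p\Big(\sum_{j}\frac{(5/8)^{j-1}}{w_j}+\frac{(5/8)^\ell}Q\Big)\le\frac{256\,p}{S}.$$

In an on-policy episode, the expected increase is at most

$$p\Big(\sum_j\frac1{w_j}+\frac1Q\Big)\le\frac{p(8\ell^3+8T)}{S}\le\frac{16pT}S.$$

Stop the process after the first episode that ends with $\Phi>1/4$. The stopped value of $\Phi$ has expectation at most $256p(n+Tn')/S=1/8$. By Markov's inequality, collection ends with $\Phi\le1/4$ with probability at least $1/2$. Eq. 3 then gives $EJ(\hat\pi)\ge3pT/16$. ∎

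### 7.4. Proof of Lemma 4.3

Let $r=\lceil w\ln(2K)/\gamma\rceil$, so that $r\le4w\ln K/\gamma$. For a fixed rule $G$, the quantity $Z_G^r$ is the probability that $G$ succeeds on $r$ independent uniform routes.

Let $V_j$ be the number of distinct positions that these routes select in row $j$. Given the routes, success is either impossible or prescribes the values of $\sum_jV_j$ independent keys. Since the $V_j$ are independent,

$$EZ_G^r\le\prod_{j=1}^\ell EK^{-V_j}.$$

A union bound over subsets of a row gives

$$P\big(V_j\le(1-\gamma)w\big)\le2^w(1-\gamma)^r\le K^{-w}.$$

Hence $EK^{-V_j}\le2K^{-(1-\gamma)w}\le K^{-(1-2\gamma)w}$, where the last step uses $\gamma w\ge1$. By Jensen's inequality,

$$\Big(E\max_{G\in\mathcal G}Z_G\Big)^r\le\sum_{G\in\mathcal G}EZ_G^r\le K^{-2\gamma w\ell}.$$

Taking $r$-th roots and using $r\le4w\ln K/\gamma$ proves the lemma. ∎

### 7.5. Proof of Theorem 4.2

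**Parameters.** Let $\gamma=\delta/8$, so that $T\le\gamma S$. Use $\ell$ gates of equal width $w$, where

$$\ell=\lceil2\gamma^{-2}\ln T\rceil,\qquad w=\Big\lfloor\frac{(1-2\gamma)S}\ell\Big\rfloor,\qquad Q=\Big\lfloor\frac{\gamma S}T\Big\rfloor\ge\frac{\gamma S}{2T},$$

$$p=\frac{S}{32\ell^2(n+n')+8(n+Tn')/\gamma}.$$

Choose $T_\delta$ so that $\ell^2\le T$ and $\ell\le T/2$. The environment uses at most $T+w\ell+QT\le S$ states.

We have $w\ell\ge(1-2\gamma)S-\ell\ge(1-3\gamma)S\ge S/2$. It follows that $\gamma w\ge T/(2\ell)\ge1$, and that

$$2^b\le K^{(1-8\gamma)S}\le K^{(1-5\gamma)w\ell}.\tag{4}$$

**Drawing the randomness in advance.** Give each of the $n$ noise episodes and $n'$ on-policy episodes an independent *ticket*. It specifies whether the episode is an entrant, a uniform route through all the gates, and a uniform corridor. The tickets are independent of the keys.

Let $\mathcal E$ be the event that at most $w/(4\ell)$ tickets are entrants. By Markov's inequality,

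$$P(\mathcal E^c)\le\frac{4\ell p(n+n')}w\le\frac{8\ell^2p(n+n')}S\le\frac14.$$

**One noise episode.** Consider the $i$-th noise episode. Condition on the collector's random seed, on all on-policy tickets, and on the first $i-1$ noise tickets. The keys remain uniform under this conditioning. Let $\mathcal E_i\supseteq\mathcal E$ be the event that at most $w/(4\ell)$ of these tickets are entrants, and suppose it holds.

The history before this episode is now determined by two things:

- the advisor's messages;
- the keys on the routes of those entrants, of which there are at most $w/4$.

Indeed, no other key affects an earlier transition or an earlier action of the model.

The history in turn determines a rule. On each route, this rule lists the actions the collector would take at successive gates if it kept passing them. By Eq. 4 and $\gamma\ell\ge1$, the rule belongs to a family of size at most

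$$2^bK^{w/4}\le K^{(1-4\gamma)w\ell}.$$

This family depends only on the variables we conditioned on.

The ticket of episode $i$ is independent of the keys and the rule in use, taken jointly. Lemma 4.3 therefore gives

$$P(\mathcal E_i\text{ holds and episode }i\text{ enters a corridor})\le p\,e^{-\gamma^2\ell/2}\le p/T.$$

**Conclusion.** An on-policy episode enters a corridor with probability at most $p$. Summing over all episodes,

$$\frac{E[Y\mathbf 1_{\mathcal E}]}Q\le\frac{p(n/T+n')}Q\le\frac{2p(n+Tn')}{\gamma S}\le\frac14.$$

On $\mathcal E$ we have $\sum_ja_j/w\le1/4$. By Eq. 3,

$$EJ(\hat\pi)\ge\frac{pT}2\Big(\frac34P(\mathcal E)-\frac14\Big)\ge\frac{5pT}{32}.$$

Finally, $\ell=O_\delta(\ln T)$ and $\ell^2\le T$, so $p=\Omega_\delta\big(S/(n\ln^2T+Tn')\big)$. ∎

### 7.6. Proof of Theorem 5.1

**A greedy cover.** Set $\mu_0=0$ and $H_0=\emptyset$. For $i=1,\dots,n+1$, let $\pi_i$ maximize $\sum_{s\notin H_{i-1}}d^\pi(s)$ among the policies that agree with $\pi^*$ on $H_{i-1}$. Call the maximum $v_i$. This is a finite-horizon planning problem, so $\pi_i$ may be taken deterministic and Markov. Put

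$$\mu_i=\mu_{i-1}+d^{\pi_i},\qquad H_i=\{s:\mu_i(s)\ge\Lambda\}.$$

The sets $H_i$ grow, so $v_i$ is nonincreasing. For every state $s$,

$$\sum_{i\le n:\ s\notin H_{i-1}}d^{\pi_i}(s)\le\Lambda+1.\tag{5}$$

Summing over $s$ gives $v_{n+1}\le(\Lambda+1)S/n$.

**The noise.** If $\mu_n(s)=0$, let $\epsilon_s=0$. Otherwise define $\epsilon_s$ and $r_s$ by

$$\epsilon_sr_s(a)=\frac1{\mu_n(s)}\sum_{i\le n:\ s\notin H_{i-1}}d^{\pi_i}(s)\,\mathbf 1\{\pi_i(s)=a\}.$$

Since $\pi_i=\pi^*$ on $H_{i-1}$, we have

$$\mu_n(s)\,q(a|s)=\sum_{i\le n}d^{\pi_i}(s)\,\mathbf 1\{\pi_i(s)=a\}.$$

Induction over the layers now yields $d^q=\mu_n/n$. Each state of $H_n$ is therefore missed by $n$ episodes of $q$ with probability at most $e^{-\Lambda}$.

If no state of $H_n$ is missed, every consistent policy agrees with $\pi^*$ on $H_n$. It errs only outside $H_n$, so its loss is at most $v_{n+1}$. Otherwise its loss is at most $T$. Thus

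$$E\sup_\pi J(\pi)\le v_{n+1}+TSe^{-\Lambda}\le\frac{(\Lambda+2)S}n.$$

**The message.** For each state $s$, the advisor sends $\epsilon_s$ rounded down to a multiple of $(nT)^{-2}$. It also sends $A=\lceil e^2(\Lambda+1)\rceil$ independent samples from $r_s$. This takes $O(S\log K\log(nT))$ bits. The collector injects noise at $s$ with the rounded probability, each time using the next unused sample. If none is left, it follows the supervisor.

Couple this collector with $q$. Rounding breaks the coupling with probability at most $nT\cdot(nT)^{-2}=1/(nT)$. Under $q$, the number of injections at $s$ is binomial, with mean at most $\Lambda+1$ by Eq. 5. It reaches $A$ with probability at most $(e(\Lambda+1)/A)^A\le e^{-\Lambda}$.

The coupling therefore fails with probability at most $(S+1)/(nT)$. This adds at most $2S/n$ to the bound. ∎

### 7.7. Proof of Theorem 5.2

**Upper bound.** Consider round $t$, and write $x^+$ for the next iterate. Since $y_I\ge\sqrt{x_I/m}$, the quantity $z=\eta\hat g_{t,I}\sqrt{x_I}$ is at most $1/2$. So $\tilde x$ is well defined, with $\sqrt{\tilde x_I}=\sqrt{x_I}/(1-z)$, and

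$$\Delta(x,\tilde x)=\frac{\sqrt{x_I}\,z^2}{1-z}\le\sqrt{x_I}\,z=\eta\langle\hat g_t,x\rangle.$$

Let $e_i$ be a vertex of the simplex. The three-point identity and the Pythagorean inequality for Bregman projections give

$$\eta\langle\hat g_t,e_i-x\rangle\le\Delta(e_i,x)-\Delta(e_i,x^+)+\Delta(x,\tilde x).$$

Initially $\Delta(e_i,x)\le2\sqrt m$. Also $\langle\hat g_t,x\rangle\le2g_t$, because $y_I\ge x_I/2$. Summing over the rounds,

$$\sum_{t=1}^n\hat g_{t,i}\le4m+4\sum_{t=1}^ng_t\le4m+\frac{4S}T.$$

The last step holds because each state is the site of at most one wrong action.

Given the past, $T\hat g_{t,i}$ has expectation equal to the loss of model $i$ trained on $D_t$. Taking expectations and multiplying by $T/n$ proves the upper bound.

**Lower bound.** Choose distinct words $u_1,\dots,u_m$, each consisting of $h$ actions. For each prefix $v$ of length $j<h$, let $m_v$ be the number of words that begin with $v$. Place a *cell* of $hm_v$ states in layer $j+1$. Add the sinks and one corridor through layers $h+1,\dots,T$. This uses at most $mh^2+2T$ states.

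With probability $p=m/(8n)$, an episode is an entrant and starts uniformly in the cell of the empty prefix. Otherwise it starts at the sink. Action $a$ in cell $v$ leads to a uniform state of cell $va$ if that cell exists. In environment $i$, completing the word $u_i$ leads to the corridor. All other transitions out of cells lead to the sink.

Model $i$ plays the $j$-th letter of $u_i$ on the cells of layer $j$, and is wrong throughout the corridor.

Run the collector in the environment in which no word leads to the corridor. Let $X$ be the number of entrants, and let $a_v$ be the number of visited states in cell $v$. Let $F_i$ indicate that some entrant spells $u_i$.

If $F_i=0$, the coupled run in environment $i$ is identical. The argument for Eq. 3 then bounds the loss of model $i$ in environment $i$ from below by

$$\frac{pT}2\Big(1-F_i-\sum_{v\text{ a proper prefix of }u_i}\frac{a_v}{hm_v}\Big).$$

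This bound holds trivially when $F_i=1$.

Now average over $i$. We have $\sum_iF_i\le X$. Each cell $v$ appears for exactly $m_v$ values of $i$, and $\sum_va_v\le hX$. Since $EX=m/8$, the average expected loss is at least

$$\frac{pT}2\Big(1-\frac{2EX}m\Big)=\frac{3mT}{64n}.$$

A list of $m$ copies of the model from Proposition 3.1(c) gives the bound $S/(8n)$. The larger of the two bounds is at least $(S+mT)/(30n)$. ∎
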